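\documentclass{article}
\usepackage{amsmath,amssymb}

\def\ar{\leftarrow}
\def\At{\mathit{At}}
\def\con{\mathit{con}}
\def\proof{\noindent{\bf Proof}.\hspace{3mm}}
\def\qed{\quad \vrule height7.5pt width4.17pt depth0pt \medskip}

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}

\begin{document}

\title{\bf On Elementary Loops of Function-Free Programs with Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gebser, Lee and Lierler used elementary loops to define
Head-Elementary-loop-Free (HEF) programs, from which disjunction can
be eliminated by shifting. Their definition concerns ground programs.
In this article, we ask whether a function-free program with variables
can be certified once to be HEF over all finite domains. We show that
this problem is decidable and {\sf EXPSPACE}-complete, and that the
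smallest domain on which the property fails can be doubly exponential.
It is also {\sf EXPSPACE}-complete to decide whether the elementary
loops of all groundings have bounded size, a condition under which the
finite stable models are first-order definable. For nondisjunctive
programs, the latter problem is {\sf coNEXPTIME}-complete. Under any
fixed bound $k\ge 2$ on predicate arities, the two classes become
{\sf PSPACE} and {\sf coNP}. The upper bounds rest on a
characterization, valid for all function-free disjunctive programs, of
the sets in which an elementary loop can meet the atoms over a given
set of constants.
\end{abstract}

\section{Introduction}

Lin and Zhao (2004) characterized the stable models of a program by
the loop formulas of its loops, and Gebser and Schaub (2005) found
that elementary loops are enough for this purpose. Gebser, Lee and
Lierler (2011) carried the notion over to disjunctive programs. They
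called a program Head-Elementary-loop-Free (HEF) if no head contains
two atoms of one elementary loop. This class properly contains the
Head-Cycle-Free (HCF) programs of Ben-Eliyahu and Dechter (1994), and
its members can still be made nondisjunctive by shifting. Fassetti and
Palopoli (2010) proved that recognizing HEF programs is
{\sf coNP}-complete. Ji {\sl et al.} (2014; 2015) refined elementary
loops further and found a polynomially recognizable class between HCF
and HEF programs.

These results are about ground programs. In practice, one writes a
single program with variables and grounds it over many domains. Loops
have been studied at this level. Chen {\sl et al.} (2006) defined
first-order loop formulas and showed how to decide whether a
nondisjunctive program has only finitely many loops up to
substitution. Lee and Meng (2011) extended first-order loop formulas
to disjunctive programs and to arbitrary sentences, and Chen
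{\sl et al.} (2011) used loops to obtain further first-order definable
programs. Gebser {\sl et al.} (2011) mention a first-order treatment
of elementary loops as a possible direction, but we know of no
decidability result in that setting.

In this article, we ask whether one can decide that {\sl every}
grounding of a function-free program is HEF. For the HCF property,
this is a reachability question. For the HEF property, a
counterexample is a set of atoms, over a domain of unknown size, all
of whose nonempty proper subsets satisfy a condition. Even checking
that a given set is an elementary loop is {\sf coNP}-complete. We also
ask whether one can decide that the elementary loops of all groundings
have bounded size, which is the counterpart of the question of Chen
{\sl et al.} (2006). Both problems turn out to be decidable, and they
are complete for the following classes.
\begin{center}
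\begin{tabular}{lll}
\hline
 & any arity & fixed arity $k\ge2$\\
\hline
all groundings are HEF & {\sf EXPSPACE} & {\sf PSPACE}\\
elementary loops are bounded & {\sf EXPSPACE} & {\sf PSPACE}\\
\quad the same, for nondisjunctive programs
 & {\sf coNEXPTIME} & {\sf coNP}\\
\hline
\end{tabular}
\end{center}
Here a grounding consists of all instances of the rules over a finite
domain. The upper bounds allow negation and the comparisons $=$,
$\ne$, $<$ over a dense order, and the lower bounds use neither. We
also show that a doubly exponential domain always suffices to expose a
failure of either property, and is sometimes needed.

The main tool is a description of an elementary loop as seen from a
finite set of constants. Whatever the loop does outside these
constants can be replaced with chordless paths that do not interact
with each other. This removes the quantification over the subsets of
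an unboundedly large set.

The article is organized as follows. Section~\ref{sec:ground} proves
three structural facts about ground programs.
Section~\ref{sec:var} turns to programs with variables and gives the
description just mentioned. Section~\ref{sec:bounded} characterizes
the programs whose elementary loops are bounded.
Sections~\ref{sec:dis} and~\ref{sec:nondis} establish the complexity
results for disjunctive and nondisjunctive programs, and
Section~\ref{sec:conclusion} concludes.

\section{Ground Programs}\label{sec:ground}

This section first reviews elementary loops. We then give a way to
build an elementary loop around given atoms, and two ways to extract
chordless paths and cycles from an elementary loop.

\subsection{Background}

A {\sl ground rule} has the form
\begin{equation}\label{rule}
A\ar B,F
\end{equation}
where the {\sl head} $A$ and the {\sl positive body} $B$ are finite
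sets of atoms, read as a disjunction and a conjunction, and $F$ is a
conjunction of atoms preceded by one or two negations. A {\sl ground
program} is a possibly infinite set of ground rules. It is
{\sl nondisjunctive} if no head has more than one atom.

For $Y\subseteq X$, we say that rule~(\ref{rule}) {\sl leads out of
$Y$ in~$X$} if
\[
\emptyset\ne A\cap X\subseteq Y
\qquad\text{and}\qquad
\emptyset\ne B\cap X\subseteq X\setminus Y\ .
\]
The set $Y$ is {\sl outbound} in $X$ for a ground program $\Gamma$ if
some rule of $\Gamma$ leads out of $Y$ in~$X$. A nonempty finite set
$X$ of atoms occurring in $\Gamma$ is an {\sl elementary loop} of
$\Gamma$ if each of its nonempty proper subsets is outbound in~$X$. It
is a {\sl loop} if it induces a strongly connected subgraph of the
dependency graph, whose edges go from head atoms to positive body
atoms. Elementary loops are loops, and they remain elementary loops
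when rules are added. The program $\Gamma$ is {\sl HEF} ({\sl HCF}) if
no head contains two atoms of one elementary loop (of one loop).

The {\sl loop formula} of a set $Y$ says that, if all atoms of $Y$ are
true, then some rule~(\ref{rule}) with $A\cap Y\ne\emptyset$ and
$B\cap Y=\emptyset$ has a true body and no true head atom outside~$Y$.
We refer to the following results of Gebser {\sl et al.} (2011) on
finite ground programs.
\begin{itemize}
\item A model consisting of atoms of the program is stable iff it
satisfies the loop formulas of all nonempty sets of such atoms, and
also iff it satisfies those of all elementary loops (their
Theorem$^{\rm d}$~1).
\item Elementary loops of nondisjunctive programs can be recognized in
polynomial time (by their Theorem~3).
\item Shifting, which replaces a disjunctive rule with one rule for
each head atom and negates the other head atoms in the body, preserves
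the stable models of an HEF program (their Theorem~5).
\end{itemize}

\subsection{Elementary Loops That Contain Given Atoms}

We say that a set $Z$ {\sl splits} a set $S$ if
$\emptyset\ne Z\cap S\ne S$. A finite superset $X$ of $S$ {\sl ties}
$S$ for $\Gamma$ if every subset of $X$ that splits $S$ is outbound in
$X$ for~$\Gamma$. Such a set need not be an elementary loop, but it
contains one that includes~$S$.

\begin{prop}\label{prop:tie}
For any ground program $\Gamma$, any set $S$ of at least two atoms,
and any set $X$ that ties $S$ for $\Gamma$, there is an elementary
loop $X'$ of $\Gamma$ with $S\subseteq X'\subseteq X$.
\end{prop}

\proof
We may assume that $X$ is minimal among the sets that tie~$S$. Suppose
that a nonempty proper subset $Y$ of $X$ is not outbound in~$X$. Then
$Y$ does not split~$S$.

\medskip\noindent
{\sl Case 1:} $S\subseteq Y$. Let $Z\subseteq Y$ split $S$, and take a
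rule that leads out of $Z$ in~$X$. Its positive body meets $Y$, since
it would otherwise lead out of $Y$ in~$X$. Hence it leads out of $Z$
in~$Y$. Thus $Y$ ties~$S$.

\medskip\noindent
{\sl Case 2:} $S\subseteq X\setminus Y$. Let $Z\subseteq X\setminus Y$
split~$S$. Then $Y\cup Z$ splits $S$, so some rule leads out of
$Y\cup Z$ in~$X$. Its head meets $Z$, since it would otherwise lead
out of $Y$ in~$X$. Hence it leads out of $Z$ in $X\setminus Y$. Thus
$X\setminus Y$ ties~$S$.

\medskip\noindent
Both cases contradict the minimality of $X$, so that $X$ is an
elementary loop.
\qed

In what follows, $A_j$ and $B_j$ denote the head and the positive body
of a rule~$r_j$.

\begin{definition}
Let $Y\subseteq S\subseteq W$ be sets of atoms. A {\sl $(Y,S)$-ear
outside $W$} of a ground program is a sequence
\begin{equation}\label{seq}
r_0,\ x_1,\ r_1,\ \dots,\ x_n,\ r_n \qquad (n\ge0)
\end{equation}
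of rules $r_j$ of the program and distinct atoms $x_j\notin W$ such
that, for $P=\{x_1,\dots,x_n\}$,
\begin{itemize}
\item[\rm(E1)] $A_0\cap P=B_n\cap P=\emptyset$, and
  $B_{j-1}\cap P=A_j\cap P=\{x_j\}$ for $1\le j\le n$;
\item[\rm(E2)] $A_j\cap S\subseteq Y$ and $B_j\cap Y=\emptyset$ for
  $0\le j\le n$;
\item[\rm(E3)] $A_0\cap S\ne\emptyset$ and $B_n\cap S\ne\emptyset$.
\end{itemize}
The elements of $P$ are the {\sl inner atoms} of the ear.
\end{definition}

An ear with $n=0$ is a rule that leads out of $Y$ in~$S$. A longer ear
does the same work by a detour through atoms outside~$W$.

\begin{prop}\label{prop:ear}
For any ground program $\Gamma$, any elementary loop $X$ of $\Gamma$,
any set $W$ of atoms, and any nonempty proper subset $Y$ of
$S=X\cap W$, there is a $(Y,S)$-ear outside~$W$.
\end{prop}

\proof
Let $Y_0=Y$. Given $Y_i\subseteq X$ with $Y_i\cap S=Y$, choose a rule
$\rho_i$ that leads out of $Y_i$ in~$X$. If its positive body meets
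$S$, stop and let $m=i$. Otherwise, obtain $Y_{i+1}$ from $Y_i$ by
adding {\sl all} positive body atoms of $\rho_i$ that belong to~$X$.
The sets grow strictly, so the process stops.

The {\sl level} of an atom of $Y_m$ is the least $i$ such that $Y_i$
contains it. The head atoms of $\rho_i$ in $X$ have level at most~$i$.
For $i<m$, the positive body atoms of $\rho_i$ in $X$ are exactly the
atoms of level $i+1$. The positive body of $\rho_m$ is disjoint
from~$Y_m$.

We build~(\ref{seq}) from right to left, beginning with~$\rho_m$.
Among the head atoms in $X$ of the leftmost rule so far, choose an
atom $x$ of least level~$l$. If $l=0$, stop. Otherwise, put
$\rho_{l-1},x$ in front and repeat.

The levels of the resulting atoms $x_1,\dots,x_n$ are positive and
strictly increasing. So these atoms are distinct and belong to
$X\setminus S$, which is disjoint from~$W$. Since $P$ has at most one
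atom of each level, the conditions on positive bodies in~(E1) hold.
The head atoms of $r_j$ in $X$ have levels no less than that of $x_j$
(if $j\ge1$) and less than that of $x_{j+1}$ (if $j<n$), which gives
the conditions on heads. Condition~(E2) holds because
$A_j\cap X\subseteq Y_m$ and $B_j\cap Y_0=\emptyset$. The two stopping
conditions give~(E3).
\qed

\subsection{Circuits}

A set $Z=\{x_1,\dots,x_n\}$ of $n\ge2$ atoms is a {\sl circuit} of
$\Gamma$ if, with $x_{n+1}=x_1$, there are rules $r_1,\dots,r_n$ in
$\Gamma$ such that
\[
A_j\cap Z=\{x_j\}\qquad\text{and}\qquad B_j\cap Z=\{x_{j+1}\}\ .
\]
We say that $Z$ {\sl passes} from $x_j$ to $x_{j+1}$ by~$r_j$. A
circuit is an elementary loop, because each nonempty proper subset
contains some $x_j$ but not~$x_{j+1}$. Cycles of this kind appear in
the proof by Gebser {\sl et al.} (2011) that e-tight programs are
tight. The next theorem finds one across any prescribed cut of an
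elementary loop.

\begin{thm}\label{thm:circuit}
For any ground program $\Gamma$, any elementary loop $X$ of $\Gamma$,
and any nonempty proper subset $Y$ of $X$, some circuit $Z\subseteq X$
of $\Gamma$ meets both $Y$ and $X\setminus Y$.
\end{thm}

\proof
We partition $Y$ into blocks. Let $Y'$ be the part of $Y$ not yet
covered. If it is nonempty, choose a rule~(\ref{rule}) that leads out
of $Y'$ in $X$, make $A\cap X$ the next block, and assign the rule to
this block. The set $B\cap X$ is nonempty, and each of its atoms lies
in an earlier block or outside~$Y$. Partition $X\setminus Y$ in the
same way.

Draw an edge from each block to every block that meets the positive
body of its rule. Every block has an outgoing edge, so there is a
cycle. There is no cycle among the blocks of $Y$, nor among those of
$X\setminus Y$. Take a shortest cycle, which has no chords. From each
of its blocks, select one atom that lies in the positive body of the
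rule of the preceding block. The head of each rule on the cycle
contains only the selected atom of its own block, and its positive
body contains only the selected atom of the next block. So the
selected atoms form the required circuit.
\qed

The theorem does not put two given atoms on one circuit. For instance,
$\{p,q,r\}$ is an elementary loop of the program
$\{p\ar r,\ r\ar p,\ q\ar r,\ r\ar q\}$, whose only circuits are
$\{p,r\}$ and $\{q,r\}$. This is why we need ears for the HEF
property.

\section{Programs with Variables}\label{sec:var}

After fixing the language, we show that the converse of
Proposition~\ref{prop:ear} holds when new constants are available. We
then turn this characterization into an algorithm.

\subsection{Background}

We take the rational numbers as constants. A term is a variable or a
constant. A {\sl program} is a finite set of rules
\[
A\ar B,F,G
\]
where $A$, $B$, $F$ are as in~(\ref{rule}), except that atoms have
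terms as arguments, and $G$ is a conjunction of comparisons $=$,
$\ne$, $<$ between terms. If $<$ is not used, the constants can be
regarded as arbitrary symbols. By $|\Pi|$ we denote the length of a
program $\Pi$, by $k$ its largest predicate arity, and by $\con(E)$
the set of constants occurring in~$E$.

An {\sl instance} of a rule is obtained by substituting constants for
its variables so that $G$ becomes true. We treat it as the ground rule
$A\ar B,F$, but count the constants in $G$ among its constants. For
$D\supseteq\con(\Pi)$, the ground program $\Pi[D]$ consists of all
instances of rules of $\Pi$ whose constants lie in~$D$. It is a
{\sl grounding} of $\Pi$ if $D$ is finite. By loops, elementary loops,
circuits and ears of $\Pi$ we mean those of $\Pi[\mathbb{Q}]$. Each of
them depends on finitely many rules, so these are exactly the ones of
the groundings of~$\Pi$.

\begin{definition}
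A program is {\sl uniformly HEF} if all its groundings are HEF.
\end{definition}

Adding nondisjunctive facts or deleting rules preserves the HEF
property. Hence, for a uniformly HEF program, shifting the ground
rules is correct for every domain and every set of input facts.

For illustration, let $\Pi_1$ be the program
\[
p(x)\ar r(x)\qquad q(x)\ar r(x)\qquad
r(x)\ar p(y),q(y)\qquad p(x)\ ;\ q(x)\ar
\]
and let $\Pi_2$ have $r(x)\ar p(y),q(z)$ in place of the third rule.
Over one constant, both become the example by which Gebser {\sl et al.}
(2011) separate HEF from HCF programs. Program $\Pi_1$ is uniformly
HEF: every positive body that contains $p(c)$ contains $q(c)$, so if
$X$ has both atoms, then $X\setminus\{p(c)\}$ is not outbound in~$X$.
On the other hand, $\{p(0),q(0),r(0)\}$ is an elementary loop of
$\Pi_2[\{0,1\}]$, owing to the instances $r(0)\ar p(0),q(1)$ and
$r(0)\ar p(1),q(0)$. So it is unsound to test the HEF property on
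predicate symbols alone.

For a set $K$ of constants, $\At(K)$ is the set of atoms formed from
the predicates of $\Pi$ and the constants in~$K$. A
{\sl $K$-renaming} is an order-preserving bijection of $\mathbb{Q}$
that fixes every element of~$K$. If $\con(\Pi)\subseteq K$, it maps
$\Pi[\mathbb{Q}]$ onto itself. Since the order is dense, for any
finite sets $K$, $D$, $D'$ of constants, some $K$-renaming maps
$D\setminus K$ outside~$D'$.

In the rest of this section, $C$ is a finite superset of $\con(\Pi)$.
We write $K(x)$ for $C\cup\con(x)$, all ears are outside $\At(C)$, and
\begin{equation}\label{N}
N=|\Pi|\cdot(2|C|+4k+1)^k\ .
\end{equation}
If $|K|\le|C|+k$, the ground atoms fall into at most $N$ classes under
$K$-renamings. Indeed, a class is determined by the predicate and by
the position of each argument relative to $K$ and the earlier
arguments. In particular, $|\At(K)|\le N$.

\subsection{Traces of Elementary Loops}

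We call $X\cap\At(C)$ the {\sl trace} of $X$ on~$C$.

\begin{thm}\label{thm:trace}
For any program $\Pi$, any finite $C\supseteq\con(\Pi)$, and any set
$S\subseteq\At(C)$ of at least two atoms, $S$ is the trace on $C$ of
an elementary loop of $\Pi$ iff $\Pi$ has a $(Y,S)$-ear for every
nonempty proper subset $Y$ of~$S$.

Moreover, if $\mathcal{E}$ is a finite set of ears that contains a
$(Y,S)$-ear for every such $Y$, then $S$ is the trace of an elementary
loop of a ground program formed by the rules of one $C$-renamed copy
of each member of~$\mathcal{E}$.
\end{thm}

\proof
From left to right is Proposition~\ref{prop:ear}.

\medskip\noindent
{\sl From right to left:}
A $C$-renaming fixes every atom of $\At(C)$, so it maps $(Y,S)$-ears
to $(Y,S)$-ears. Rename the members of $\mathcal{E}$ so that no two of
them share a constant outside~$C$. Let $\Gamma$ consist of their
rules, and let $X$ consist of $S$ and their inner atoms. Every inner
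atom has a constant outside $C$, and therefore does not occur in any
other ear.

We show that $X$ ties $S$ for~$\Gamma$. Let $Z\subseteq X$ split $S$,
and let~(\ref{seq}) be a renamed ear for $Y=Z\cap S$. Take the
greatest $j\le n$ such that $x_1,\dots,x_j\in Z$, possibly $j=0$.
By~(E1), the set $A_j\cap X$ consists of $A_j\cap S$ and, if $j\ge1$,
of~$x_j$. By~(E2) and~(E3), it is a nonempty subset of~$Z$. Likewise,
$B_j\cap X$ consists of $B_j\cap S$ and, if $j<n$, of $x_{j+1}$, so it
is nonempty and disjoint from~$Z$. Thus $r_j$ leads out of $Z$ in~$X$.

By Proposition~\ref{prop:tie}, some elementary loop of $\Gamma$ lies
between $S$ and~$X$. Its trace on $C$ is~$S$.
\qed

\subsection{Recognizing Traces}\label{sec:rec}

Condition~(E1) relates every rule of an ear to every inner atom. To
check it step by step, we remove accidental coincidences between
constants. This is a form of the unravelling familiar from guarded
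logics (Andr\'eka {\sl et al.} 1998). Computing up to renaming is
standard for automata over infinite alphabets (Boja\'nczyk
{\sl et al.} 2014).

Consider any sequence~(\ref{seq}) in which $x_j$ occurs in $r_{j-1}$
and in~$r_j$. To {\sl detach} it at $j$ is to apply to the part
$r_j,x_{j+1},\dots,r_n$ a $K(x_j)$-renaming that takes the constants
of this part outside $K(x_j)$ to constants not occurring in the
sequence. After detaching at $1,\dots,n$ in this order, the sequence
is {\sl separated}:
\begin{equation}\label{sep}
\con(r_0,\dots,r_{j-1})\cap\con(r_j,\dots,r_n)\subseteq K(x_j)
\qquad(1\le j\le n)\ .
\end{equation}
Indeed, detaching at $j$ establishes~(\ref{sep}) for $j$, and the later
steps leave $x_j$ unchanged and can only shrink the left-hand side.

\begin{thm}\label{thm:decide}
For any program $\Pi$, any finite $C\supseteq\con(\Pi)$, and any set
$S\subseteq\At(C)$ of at least two atoms, it can be decided in space
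polynomial in $|C|+N$ whether $S$ is the trace on $C$ of an elementary
loop of~$\Pi$. If it is, then such a loop exists in a grounding
$\Pi[D]$ with $C\subseteq D$ and $|D|\le|C|+2^{O(N)}$.
\end{thm}

\proof
By Theorem~\ref{thm:trace}, it suffices to go through the sets $Y$ and
test whether a $(Y,S)$-ear exists. Ears with $n=0$ are found by
enumerating instances up to $C$-renaming. For $n\ge1$, we use the
following graph.

A {\sl state} is a pair $(x,Q)$ with
$x\in Q\subseteq\At(K(x))\setminus\At(C)$. Only instances
(\ref{rule}) with $A\cap S\subseteq Y$ and $B\cap Y=\emptyset$ are
considered.
\begin{itemize}
\item $(x,Q)$ is {\sl initial} if some instance satisfies
  $A\cap S\ne\emptyset$, $A\cap Q=\emptyset$, and $B\cap Q=\{x\}$.
\item $(x,Q)$ is {\sl final} if some instance satisfies
  $A\cap Q=\{x\}$, $B\cap Q=\emptyset$, and $B\cap S\ne\emptyset$.
\item There is an edge from $(x,Q)$ to $(x',Q')$ if
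\begin{equation}\label{agree}
Q\cap\At(K(x'))=Q'\cap\At(K(x))
\end{equation}
and some instance satisfies $A\cap(Q\cup Q')=\{x\}$ and
$B\cap(Q\cup Q')=\{x'\}$.
\end{itemize}
An ear with $n\ge1$ gives a path from an initial to a final state,
through the states $(x_j,\,P\cap\At(K(x_j)))$.

Conversely, let $(x_1,Q_1),\dots,(x_n,Q_n)$ be such a path. The
instances that witness it form a sequence~(\ref{seq}) satisfying~(E2)
and~(E3). When detaching at $j$, apply the renaming to
$Q_{j+1},\dots,Q_n$ as well. It fixes $(x_j,Q_j)$, so we still have a
path with its witnesses. We may thus assume~(\ref{sep}).

Suppose that $x_i$ occurs in~$r_j$. If $i\le j$, then, since $x_i$ also
occurs in $r_{i-1}$, (\ref{sep}) gives $x_i\in\At(K(x_l))$ for
$i\le l\le j$. From $x_i\in Q_i$ and~(\ref{agree}) we obtain
$x_i\in Q_j$. If $i>j$, then, since $x_i$ also occurs in $r_i$, we have
$x_i\in\At(K(x_l))$ for $j<l\le i$, and so $x_i\in Q_{j+1}$. The
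conditions on the witnesses now give~(E1). Finally, if $x_i=x_j$ for
some $i<j$, we delete $r_i,x_{i+1},\dots,r_{j-1},x_j$, which preserves
(E1)--(E3). In this way we obtain an ear with at most $n+1$ rules.

The graph is invariant under $C$-renamings, and its states fall into
at most $N2^N$ classes. A shortest path from an initial to a final
state meets each class at most once, since we could otherwise rename
its tail and shorten it. A nondeterministic search has to store two
states and one instance at a time, with constants represented by their
relative order. This takes space polynomial in $|C|+N$, and Savitch's
theorem gives the first claim.

If $S$ is a trace, at most $2^N$ ears are needed. Each can be chosen
with at most $N2^N+1$ rules, and each rule has at most $|\Pi|\le N$
constants. The second claim follows from the last part of
Theorem~\ref{thm:trace}.
\qed

\section{Programs with Bounded Elementary Loops}\label{sec:bounded}

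\begin{definition}
A program is {\sl e-bounded} if there is a number $m$ such that each
of its elementary loops has at most $m$ atoms.
\end{definition}

For such a program, a model of a grounding is stable iff it satisfies
the loop formulas of all nonempty sets of at most $m$ atoms. For each
list of $m$ predicates, these formulas are expressed by one
first-order sentence that quantifies over the arguments (Chen
{\sl et al.} 2006; Lee and Meng 2011). So a single first-order
sentence describes the stable models of all groundings.

We call a set of ground atoms {\sl local} if all its atoms contain the
same constants outside $\con(\Pi)$. The equivalence between~(a)
and~(b) below is modeled on the corresponding result of Chen
{\sl et al.} (2006) for loops.

\begin{thm}\label{thm:bounded}
For any program $\Pi$, the following conditions are equivalent:
\begin{itemize}
\item[(a)] $\Pi$ is e-bounded;
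\item[(b)] every elementary loop of $\Pi$ is local;
\item[(c)] every circuit of $\Pi$ is local.
\end{itemize}
\end{thm}

\proof
A local set has at most $k$ constants outside $\con(\Pi)$, so~(b)
implies~(a). From~(b) to~(c) is clear. For~(c) to~(b), let $X$ be a
nonlocal elementary loop. Take a constant outside $\con(\Pi)$ that
occurs in some but not all of its atoms, and apply
Theorem~\ref{thm:circuit} to the set of atoms of $X$ in which it
occurs.

\medskip\noindent
{\sl From (a) to (b):}
Let $X$ be a nonlocal elementary loop. There are $a,b\in X$ such that
$b$ has a constant outside $K=\con(\Pi)\cup\con(a)$. Let $\Gamma$ be a
finite set of instances of which $X$ is an elementary loop. For any
$m$, take $K$-renamed copies $(X_1,\Gamma_1),\dots,(X_m,\Gamma_m)$ of
$(X,\Gamma)$ no two of which share a constant outside $K$, and let
$U=X_1\cup\dots\cup X_m$.

If an atom of $X_j$ occurs in $\Gamma_i$ and $i\ne j$, then the atom
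lies in $\At(K)$, is fixed by all the renamings, and belongs to~$X_i$.
So the rules of $\Gamma_i$ contain no atoms of $U\setminus X_i$. All
copies contain $a$, so every nonempty proper subset $Y$ of $U$ splits
some~$X_i$. A rule of $\Gamma_i$ that leads out of $Y\cap X_i$ in $X_i$
then leads out of $Y$ in~$U$. Hence $U$ is an elementary loop, and it
contains $m$ distinct copies of~$b$.
\qed

For instance, let $\Pi_3$ be the program
\[
p(x)\ar q(x),r\qquad q(x)\ar p(x)\qquad r\ar q(x)\ .
\]
All atoms of a grounding over a nonempty domain form one loop, so
$\Pi_3$ has infinitely many loops up to substitution. However, every
circuit contains some $q(c)$, passes from there to $p(c)$, and must
then pass back to~$q(c)$. Thus $\Pi_3$ is e-bounded, and e-boundedness
is strictly weaker than the condition of Chen {\sl et al.} (2006). The
same example, with $Y=\{r\}$, shows that Theorem~\ref{thm:circuit}
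fails for loops.

\section{Recognizing Uniformly HEF and E-Bounded Programs}
\label{sec:dis}

The upper bounds in this section follow from
Theorem~\ref{thm:decide}. For the lower bounds, we encode tilings by
circuits. One reduction serves both properties.

\subsection{Background}

A {\sl tiling system} consists of a nonempty finite set $T$ of tiles,
relations $H,V\subseteq T^2$, sets $I\subseteq L\subseteq T$ and
$O\subseteq R\subseteq T$, and a width $w\ge2$. A {\sl row} is a word
$t_0\cdots t_{w-1}$ with $t_0\in L$, $t_{w-1}\in R$, and
$(t_j,t_{j+1})\in H$ for $j<w-1$. A row $t'_0\cdots t'_{w-1}$
{\sl follows} it if $(t_j,t'_j)\in V$ for all~$j$. A {\sl solution} is
a nonempty finite sequence of rows, each following the previous one,
such that the first row begins in $I$ and the last row ends in~$O$.

The existence of a solution is {\sf PSPACE}-hard if $w$ is given in
unary, and {\sf EXPSPACE}-hard if $w=2^n$ and $n$ is given in unary.
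The existence of a solution with exactly $w$ rows is {\sf NP}-hard and
{\sf NEXPTIME}-hard, respectively (van Emde Boas 1997; Schwarzentruber
2019, Theorems 1 and 3--5).\footnote{The latter source uses Wang tiles
with a prescribed first tile and a white border. The left and right
borders are expressed by $L$ and~$R$. For the other two, add two flags
that $H$ keeps constant along a row and that require a white top and a
white bottom, respectively, and let $I$ and $O$ demand these flags.}

A system is {\sl acyclic} if the relation ``follows'' has no cycle. An
example is the {\sl counter} in base $\beta\ge2$. Its tiles are the
pairs $(\delta,\gamma)$ of a digit $\delta<\beta$ and a carry
$\gamma\in\{0,1\}$. The set $L$ is defined by $\gamma=1$, and $R$ by
$\delta+\gamma<\beta$. A pair $((\delta,\gamma),(\delta',\gamma'))$ is
in $H$ if $\gamma'=\lfloor(\delta+\gamma)/\beta\rfloor$, and in $V$ if
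$\delta'\equiv\delta+\gamma\pmod\beta$. The rows represent the numbers
$0,\dots,\beta^w-2$, least significant digit first, and ``follows'' is
the successor relation.

A shortest solution of any system has at most $|T|^w$ rows. So taking
the componentwise product with the counter in base $|T|+1$, with $I=L$
and $O=R$ in the counter, preserves solvability. The {\sf PSPACE} and
{\sf EXPSPACE} lower bounds therefore hold for acyclic systems.

\subsection{Tilings as Circuits}\label{sec:red}

Given an acyclic tiling system $\mathcal{T}$, let
$(s_1,t_1),\dots,(s_e,t_e)$ be the pairs of tiles that are not in~$V$.
The program $\Pi_{\mathcal{T}}$ has the following rules, where $u$,
$v$ are variables and all superscripts are positions among
$0,\dots,w-1$:
\begin{align}
q^j_t(u)&\ar p^j_t(u) && t\in T\label{t1}\\
p^j_s(u)&\ar q^{j+1}_t(u) && (s,t)\in H\label{t2}\\
p^{w-1}_t(u)&\ar c^0_0(u,v) && t\in R\label{t3}\\
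c^j_{i-1}(u,v)\ ;\ p^j_{s_i}(u)&\ar c^j_i(u,v),\ q^j_{s_i}(u)
   && 1\le i\le e\label{t4}\\
c^j_{i-1}(u,v)\ ;\ p^j_{t_i}(v)&\ar c^j_i(u,v),\ q^j_{t_i}(v)
   && 1\le i\le e\label{t5}\\
c^j_e(u,v)&\ar c^{j+1}_0(u,v) \label{t6}\\
c^{w-1}_e(u,v)&\ar q^0_t(v) && t\in L\label{t7}\\
a&\ar q^0_t(u) && t\in I\label{t8}\\
p^{w-1}_t(u)&\ar b && t\in O\label{t9}
\end{align}
together with $b\ar a$ and the disjunctive fact $a\ ;\ b\ar$.

If $w$ is given in unary, the positions are part of the predicate
symbols, and the arities are at most two. If $w=2^n$, a position is
written in binary in $n$ additional arguments. Positions $0$ and $w-1$
become tuples of the constants $0$ and $1$, and $j$ becomes a tuple of
variables. A rule that mentions both $j$ and $j+1$ becomes $n$ rules,
in which these are
\[
(z_1,\dots,z_h,0,1,\dots,1)\quad\text{and}\quad
(z_1,\dots,z_h,1,0,\dots,0)\qquad(0\le h<n)\ .
\]
Some instances then have positions that are not bit strings. All we
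need is that the step from $j$ to $j+1$ is always a lexicographic
increase and takes a bit string to its successor. In both versions,
$\Pi_{\mathcal{T}}$ is computable in polynomial time.

We call a ground set $\{q^j_t(u),p^j_t(u)\}$ a {\sl pair}. Pairs are
local and mutually disjoint, and no head contains a pair. The purpose
of~(\ref{t4}) and~(\ref{t5}) is to let a circuit advance only if a
certain pair is absent from it.

\begin{prop}\label{prop:red}
For any acyclic tiling system $\mathcal{T}$,
\begin{itemize}
\item[(a)] if $\mathcal{T}$ has a solution, then $\Pi_{\mathcal{T}}$
has a nonlocal circuit containing $a$ and~$b$;
\item[(b)] if a grounding $\Pi_{\mathcal{T}}[D]$ has an elementary
loop that is neither a singleton nor a pair, then $\mathcal{T}$ has a
solution with at most $|L|\cdot|D|$ rows.
\end{itemize}
\end{prop}

\proof
(a) Given a solution with $m$ rows, choose distinct constants
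$u_1,\dots,u_m$ other than $0$ and~$1$. Let $Z$ consist of $a$ and $b$,
the pairs $\{q^j_t(u_l),p^j_t(u_l)\}$ such that row $l$ has tile $t$ at
position $j$, and all atoms $c^j_i(u_l,u_{l+1})$ with $l<m$,
$0\le j<w$, and $0\le i\le e$. Arrange them cyclically: $a$, the pairs
of row~$1$, the atoms $c^j_i(u_1,u_2)$, the pairs of row~$2$, and so
on, ending with~$b$.

The tiles at position $j$ of rows $l$ and $l+1$ do not form
$(s_i,t_i)$. So the pair mentioned in one of the corresponding
instances of~(\ref{t4}) and~(\ref{t5}) is disjoint from $Z$, and $Z$
passes by this instance from $c^j_{i-1}(u_l,u_{l+1})$ to
$c^j_i(u_l,u_{l+1})$. All other steps are made by rules with one head
atom and one body atom. Thus $Z$ is a circuit. It is not local, since
$u_1$ does not occur in~$a$.

\medskip\noindent
(b) By Theorem~\ref{thm:circuit}, the elementary loop contains a
circuit. If this circuit is a pair, apply the theorem again with the
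pair as~$Y$. In either case, $\Pi_{\mathcal{T}}[D]$ has a circuit $Z$
that is not a pair.

Only~(\ref{t1}) has a $q$-atom in its head or a $p$-atom in its body.
So if $Z$ meets a pair, it contains the pair and passes from the
$q$-atom to the $p$-atom. Suppose that $Z$ uses an instance
of~(\ref{t4}) or~(\ref{t5}) and meets the pair mentioned in it. By this
instance, $Z$ passes from the $p$-atom back to the $q$-atom, so that
$Z$ is this pair, a contradiction. Hence $Z$ uses such an instance only
to pass between its $c$-atoms, and only if its pair is disjoint
from~$Z$.

Steps by (\ref{t1}), (\ref{t2}), and (\ref{t4})--(\ref{t6}) cannot
close a cycle on their own. Each of them increases the position, or
keeps it and goes from $q$ to $p$ or from $c_{i-1}$ to~$c_i$. A circuit
through $a$ or $b$ uses~(\ref{t8}). Therefore $Z$ uses (\ref{t3}),
(\ref{t7}), or~(\ref{t8}), and reaches position~$0$. Following $Z$ from
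there, we see that all its positions are among $0,\dots,w-1$, and that
it is a cyclic succession of segments of $w$ pairs. Each segment has
one argument $u$ and spells a row.

Two successive segments, with arguments $u$ and $v$, are joined either
by $b,a$ or by all the atoms $c^j_i(u,v)$. In the latter case, for all
$j$ and $1\le i\le e$, one of $p^j_{s_i}(u)$ and $p^j_{t_i}(v)$ is not
in $Z$, so that the second row follows the first. Since $\mathcal{T}$
is acyclic, $Z$ contains $b$ and $a$, and the rows between $a$ and $b$
form a solution. The segments begin with distinct atoms $q^0_t(u)$,
where $t\in L$ and $u\in D$, which bounds their number.
\qed

\subsection{Complexity and the Size of Domains}

\begin{thm}\label{thm:main}
Deciding whether a program is uniformly HEF and deciding whether it is
e-bounded are both {\sf EXPSPACE}-complete. For any fixed $k\ge2$,
both are {\sf PSPACE}-complete for programs with arities at most~$k$.
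Hardness holds for programs without negation and comparisons whose
heads and bodies have at most two atoms.
\end{thm}

\proof
{\sl Membership:}
A program $\Pi$ is not uniformly HEF iff some instance $r$ has two
distinct head atoms $a$, $b$ that lie in one elementary loop. By
Theorem~\ref{thm:bounded}, it is not e-bounded iff some nonlocal set
$\{a,b\}$ lies in one elementary loop. Enumerate the candidates up to
$\con(\Pi)$-renaming. Let $C$ be $\con(\Pi)\cup\con(r)$ in the first
case and $\con(\Pi)\cup\con(a,b)$ in the second. Then apply
Theorem~\ref{thm:decide} to every $S$ with
$\{a,b\}\subseteq S\subseteq\At(C)$. Since $|C|\le3|\Pi|$, (\ref{N})
gives $N=|\Pi|^{O(k+1)}$. This is exponential in general and
polynomial for fixed~$k$.

\medskip\noindent
{\sl Hardness:}
If an acyclic system $\mathcal{T}$ has a solution, then, by
Proposition~\ref{prop:red}~(a) and Theorem~\ref{thm:bounded},
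$\Pi_{\mathcal{T}}$ has neither property. If it has no solution, then,
by Proposition~\ref{prop:red}~(b), all elementary loops are singletons
or pairs, and $\Pi_{\mathcal{T}}$ has both properties. The two
complexity classes are closed under complement.
\qed

By comparison, whether all groundings are HCF can be decided in
polynomial space for arbitrary arities. It suffices to follow paths
between two head atoms, storing one atom at a time up to renaming.

The next theorem tells us how far one would have to go in testing
groundings one by one.

\begin{thm}\label{thm:domain}
\begin{itemize}
\item[(a)] For any program $\Pi$, if some grounding is not HEF, or has
a nonlocal elementary loop, then the same holds for a grounding with
at most $2^{|\Pi|^{O(k+1)}}$ constants.
\item[(b)] For any $n\ge2$, there is a program with $O(n^2)$ symbols
that is neither uniformly HEF nor e-bounded, although every grounding
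with at most $2^{2^n-3}$ constants is HEF and has only local
elementary loops.
\end{itemize}
\end{thm}

\proof
Part~(a) is the second claim of Theorem~\ref{thm:decide}, with $C$ as
in the previous proof.

For~(b), take the counter in base $2$ of width $w=2^n$. Add a flag that
$H$ keeps constant along a row and that may be set only on tiles with
digit~$0$. Let $I$ consist of the flagged tile in $L$, and $O$ of the
tile in $R$ with digit~$1$. This system $\mathcal{T}$ is acyclic, and
$|L|=3$. Its solutions count from $0$ to a number between $2^{w-1}$
and $2^w-2$. So it has solutions, and all of them have more than
$2^{w-1}$ rows. By Proposition~\ref{prop:red}~(a),
$\Pi_{\mathcal{T}}$ has neither property. By
Proposition~\ref{prop:red}~(b), if $|D|\le2^{w-3}$, all elementary
loops of $\Pi_{\mathcal{T}}[D]$ are singletons or pairs. The program
has $O(n)$ rules with $O(n)$ symbols each.
\qed

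\section{Nondisjunctive Programs}\label{sec:nondis}

Rule~(\ref{t5}) uses a second head atom to exclude a pair from a later
part of a circuit. Together with~(\ref{t4}), this hands a whole row
from one constant to the next. We now show that, without disjunction,
ears can be kept short and few of them are needed.

\begin{prop}\label{prop:short}
For any nondisjunctive program $\Pi$, any finite
$C\supseteq\con(\Pi)$, and any $Y\subseteq S\subseteq\At(C)$, if there
is a $(Y,S)$-ear outside $\At(C)$, then there is one with at most
$(N^2+1)^k$ rules.
\end{prop}

\proof
Call a sequence~(\ref{seq}) of instances and atoms outside $\At(C)$ a
{\sl weak ear} if it satisfies (E2), (E3), $x_j\in B_{j-1}\cap A_j$ for
all $j\ge1$, and
\begin{equation}\label{weak}
x_l\notin B_m\qquad\text{whenever } l\le m\ .
\end{equation}
Every ear is a weak ear, and the atoms of a weak ear are distinct. In
a shortest weak ear we cannot have $x_l\in B_m$ with $l>m+1$, since
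everything between $r_m$ and $x_l$ could be deleted. As heads are
singletons, a shortest weak ear is an ear.

Weak ears can be spliced. Let $1\le i\le j\le n$, and let $\pi$ be a
$C$-renaming that maps $x_j$ to $x_i$ and fixes every $x_l$ with $l<i$
and $K(x_l)\subseteq K(x_i)$. Form the sequence
\[
r_0,\ x_1,\ \dots,\ r_{i-1},\ x_i,\ \pi r_j,\ \pi x_{j+1},\ \dots,\
\pi r_n
\]
and detach it at~$i$. Let $\sigma$ be $\pi$ followed by the renaming
used in detaching. To see that the result is a weak ear, we only have
to exclude $x_l\in\sigma B_m$ for $l\le i$ and $m\ge j$. In that event,
detaching ensures $K(x_l)\subseteq K(x_i)$. Hence $\sigma^{-1}x_l$ is
$x_l$ if $l<i$, and is $x_j$ if $l=i$. This atom lies in $B_m$, which
contradicts~(\ref{weak}).

In particular, with $i=j$ and the identity as $\pi$, detaching
preserves weak ears. So we may take a shortest weak ear that is
separated. Let $K_0=C$ and $K_j=K(x_j)$ for $j\ge1$. By~(\ref{sep}),
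\begin{equation}\label{interval}
K_l\cap K_j\subseteq K_p\qquad\text{whenever } l\le p\le j\ .
\end{equation}
Define the {\sl parent} of an index $j\ge1$ to be the greatest $p<j$
with $K_p\subseteq K_j$.

Suppose that $i<j$ have the same parent $p$ and that a $K_p$-renaming
$\pi$ maps $x_j$ to~$x_i$. If $l<i$ and $K_l\subseteq K_i$, then
$l\le p$, and (\ref{interval}) gives $K_l\subseteq K_p$. So $\pi$ can
be used for splicing, which yields a shorter weak ear. This is
impossible, and therefore every index is the parent of at most $N$
indices.

Let $n_d$ be the number of indices $j\in\{0,\dots,n\}$ with
$|K_j|\le|C|+d$. Then $n_0=1$ and $n_k=n+1$. If a set $K\ne C$ occurs
among the $K_j$, the first index at which it occurs has a parent $p$
with $K_p\subsetneq K$. So at most $Nn_{d-1}$ such sets have size at
most $|C|+d$. Each of them occurs at most $|\At(K)|\le N$ times. Hence
$n_d\le1+N^2n_{d-1}$, and $n+1\le(N^2+1)^k$.
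\qed

\begin{thm}\label{thm:nondis}
Deciding whether a nondisjunctive program is e-bounded is
{\sf coNEXPTIME}-complete. For any fixed $k\ge1$, it is
{\sf coNP}-complete for nondisjunctive programs with arities at
most~$k$. Hardness holds for programs without negation and
comparisons.
\end{thm}

\proof
{\sl Membership:}
Assume that $\Pi$ is not e-bounded. As in the proof of
Theorem~\ref{thm:main}, there is a nonlocal trace $S$ on a set $C$
with $|C|\le3|\Pi|$.

For each $z\in S$, start with $Y_1=S\setminus\{z\}$. As long as $Y_i$
is nonempty, choose a $(Y_i,S)$-ear as in
Proposition~\ref{prop:short}, let $y_i\in Y_i$ be the head of its first
rule, and put $Y_{i+1}=Y_i\setminus\{y_i\}$. The other heads of this
ear lie outside $S$, so it is a $(Y,S)$-ear for every $Y$ with
$y_i\in Y\subseteq Y_i$. Every nonempty proper subset $Y$ of $S$ is
covered in this way: choose $z\notin Y$ and the last $i$ with
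$Y\subseteq Y_i$.

We have used at most $N^2$ ears. By Theorem~\ref{thm:trace}, some set
of at most $N^2(N^2+1)^k$ instances has a nonlocal elementary loop.
This number is exponential in general and polynomial for fixed~$k$. We
can guess the instances and the loop, with constants represented by
their relative order, and verify the guess in time polynomial in its
size. Conversely, by Theorem~\ref{thm:bounded}, a successful guess
shows that $\Pi$ is not e-bounded.

\medskip\noindent
{\sl Hardness:}
We encode a solution with $w$ rows as a path that avoids forbidden
pairs of vertices, a problem that goes back to Gabow {\sl et al.}
(1976). The row number $i$ and the position $j$ are each represented
as in Section~\ref{sec:red}, and braces stand for lists of body atoms.
\begin{align*}
g(u)&\ar p^{0,0}_t && t\in I\\
p^{0,j}_t&\ar q^{0,j}_t && t\in T\\
p^{i+1,j}_t&\ar q^{i+1,j}_t,\ \{q^{i,j}_s\mid(s,t)\notin V\} && t\in T\\
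q^{i,j}_s&\ar o^{i,j}_s,\ \{p^{i+1,j}_t\mid(s,t)\notin V\} && s\in T\\
q^{w-1,j}_s&\ar o^{w-1,j}_s && s\in T\\
o^{i,j}_s&\ar p^{i,j+1}_t && (s,t)\in H\\
o^{i,w-1}_s&\ar p^{i+1,0}_t && s\in R,\ t\in L\\
o^{w-1,w-1}_s&\ar g(u) && s\in O
\end{align*}
For unary $w$, the arities are at most one.

Given a solution with $w$ rows, take the atoms $p^{i,j}_t$,
$q^{i,j}_t$, $o^{i,j}_t$ for the tile $t$ in each cell $(i,j)$,
together with~$g(2)$. The braces in their rules contain none of these
atoms, so they form a circuit, and it is not local.

Conversely, consider a nonlocal circuit. Every ground $p$-atom or
$q$-atom is the head of at most one instance. If the circuit passed
from a head to an atom in braces, the only rule of that atom would
have the former head in its own braces. The circuit would then be a
set $\{p^{i+1,j}_t,q^{i,j}_s\}$, which is local. So it always passes
to the first body atom, and the atoms in the braces of its rules do
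not belong to it. Such steps among $p$-, $q$- and $o$-atoms increase
$(i,j)$ lexicographically, or keep it and go from $p$ to $q$ or from
$q$ to~$o$. Hence the circuit contains a $g$-atom. From there to the
next $g$-atom, it selects one tile for every cell, and these tiles
form a solution with $w$ rows.

By Theorem~\ref{thm:bounded}, the program is e-bounded iff there is no
such solution.
\qed

\section{Conclusion}\label{sec:conclusion}

Elementary loops are defined by a condition on all subsets of a set,
but their traces in a function-free program are governed by chordless
paths. For this reason, one can decide before any input is known
whether all groundings are HEF, and whether their elementary loops
have bounded size. Both questions are {\sf EXPSPACE}-complete, and
neither can be settled by inspecting groundings over domains of
exponential size. For the second question, the doubly exponential
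domains are due to disjunctive heads: without them, exponentially many
instances suffice to refute it.

Our groundings contain all instances whose comparisons are true. A
grounder that evaluates input predicates may discard further rules, so
it can produce HEF programs from a program that is not uniformly HEF.
We have not treated such simplifications, nor arithmetic and function
symbols, to which the renaming arguments do not apply. The exact
complexity of the two problems for disjunctive programs with arities
at most one also remains open.

\section*{References}

\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Andr\'eka, H., N\'emeti, I., and van Benthem, J. 1998. Modal
languages and bounded fragments of predicate logic. {\sl Journal of
Philosophical Logic} 27, 217--274.

\item Ben-Eliyahu, R. and Dechter, R. 1994. Propositional semantics
for disjunctive logic programs. {\sl Annals of Mathematics and
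Artificial Intelligence} 12, 53--87.

\item Boja\'nczyk, M., Klin, B., and Lasota, S. 2014. Automata theory
in nominal sets. {\sl Logical Methods in Computer Science} 10(3).

\item Chen, Y., Lin, F., Wang, Y., and Zhang, M. 2006. First-order
loop formulas for normal logic programs. In {\sl Proceedings of KR
2006}.

\item Chen, Y., Lin, F., Zhang, Y., and Zhou, Y. 2011. Loop-separable
programs and their first-order definability. {\sl Artificial
Intelligence} 175, 890--913.

\item Fassetti, F. and Palopoli, L. 2010. On the complexity of
identifying head-elementary-set-free programs. {\sl Theory and
Practice of Logic Programming} 10(1). arXiv:0905.3802.

\item Gabow, H., Maheshwari, S., and Osterweil, L. 1976. On two
problems in the generation of program test paths. {\sl IEEE
Transactions on Software Engineering} 2(3), 227--231.

\item Gebser, M., Lee, J., and Lierler, Y. 2011. On elementary loops
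of logic programs. {\sl Theory and Practice of Logic Programming}
11(6), 953--988. arXiv:1012.5847.

\item Gebser, M. and Schaub, T. 2005. Loops: relevant or redundant? In
{\sl Proceedings of LPNMR 2005}, 53--65.

\item Ji, J., Wan, H., and Xiao, P. 2015. On elementary loops and
proper loops for disjunctive logic programs. In {\sl Proceedings of
AAAI 2015}.

\item Ji, J., Wan, H., Xiao, P., Huo, Z., and Xiao, Z. 2014.
Elementary loops revisited. In {\sl Proceedings of AAAI 2014}.

\item Lee, J. and Meng, Y. 2011. First-order stable model semantics
and first-order loop formulas. {\sl Journal of Artificial Intelligence
Research} 42, 125--180.

\item Lin, F. and Zhao, Y. 2004. ASSAT: computing answer sets of a
logic program by SAT solvers. {\sl Artificial Intelligence} 157,
115--137.

\item Schwarzentruber, F. 2019. The complexity of tiling problems.
arXiv:1907.00102.

\item van Emde Boas, P. 1997. The convenience of tilings. In
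{\sl Complexity, Logic, and Recursion Theory}, 331--363. Marcel
Dekker.
\end{list}

\end{document}
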